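# Wide Banded Toeplitz Matrices of Long Period over $\mathbb F_q$ Are Determined by Their Singular Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orders at which a banded Toeplitz matrix over a finite field is singular form a periodic set. We ask whether this set determines the entries of the band. We prove that it does, up to scaling, transposition and field automorphisms, for every two-sided band of width $d+1$ whose period modulo scalars is at least $q^{(1-\varepsilon)d}$, provided $d\ge d_0$. The constants $\varepsilon>0$ and $d_0$ are absolute. Consequently, over any finite field, all but a proportion $O((\log d)^3/d)$ of the two-sided bands of a given shape are determined by their singular orders. An exponentially long period is needed: uniqueness fails for some bands of period at least $q^{d/3-1}$, and, when $q$ is odd, for some of period at least $q^{d/2-1}$.

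## 1. Introduction and preliminaries

A *band* over $\mathbb F_q$ is a vector $c=(c_{-L},\dots,c_R)$ with $L,R\ge1$ and $c_{-L}c_R\ne0$. Setting $c_j=0$ for all other $j$, it defines the banded Toeplitz matrices
$$M_n(c)=(c_{j-i})_{1\le i,j\le n}.\tag{1}$$
These are the transition matrices of a linear cellular automaton with null boundary, which is reversible on $n$ cells exactly when $M_n(c)$ is invertible. Put
$$d=L+R,\qquad f(x)=\sum_j c_jx^{j+L},\qquad Z(c)=\{n\ge1:\det M_n(c)=0\}.$$
Let $P(f)$ be the order of $x$ modulo $f$. The *period modulo scalars* $e=e(c)$ is the least $e\ge1$ for which $x^e$ is constant modulo $f$. Thus $e\le P(f)\le(q-1)e<q^d$.

The periodicity of reversibility was studied by Yang, Wang and Xiang [2] and by Du, Wang, Wang and Gao [3], who also construct rules with a prescribed period. Wang and Wang [1] showed that the determinants and inverses themselves are periodic over $\mathbb F_p$. These results compute $Z(c)$ from $c$. We ask the converse question: *can a band be recovered from the list of orders at which it is singular?*

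Some related inverse problems use the values of determinants. Hillar [5] studies the recovery of a complex polynomial from its circulant determinants. For a generic band, Alekseyev and Khomovsky [4] determine the minimal recurrence of $\det M_n(c)$, whose roots are, up to a common factor, products of roots of $f$. Our data record only whether each determinant vanishes.

The closest result we know is classical. If $L=1$ and $f$ is primitive, then $Z(c)$ is a Singer difference set. Uniqueness among bands of this kind follows from the description of its multipliers by Gordon, Mills and Welch [6]. There is also a geometric analogue: Castle, Dan-Cohen and Hasson [8], answering Booher and Voloch [7], recover a curve with modulus from its image in the abstract generalized Jacobian. That theorem uses all points over the algebraic closure, while $Z(c)$ concerns one finite cyclic subgroup.

Call two bands *equivalent* if they are related by the operations
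$$c_j\mapsto\mu\lambda^j\sigma(c_j)\quad(\lambda,\mu\in\mathbb F_q^*,\ \sigma\in\operatorname{Aut}\mathbb F_q),\qquad c_j\mapsto c_{-j}.$$
These preserve $Z(c)$. Over $\mathbb F_2$ the only nontrivial one is transposition.

**Theorem 1.** *There are absolute constants $\varepsilon>0$ and $d_0$ with the following property. Let $c$ be a band over any finite field $\mathbb F_q$, with $d\ge d_0$ and $e(c)\ge q^{(1-\varepsilon)d}$. Then every band $c'$ over $\mathbb F_q$ with $Z(c')=Z(c)$ is equivalent to $c$.*

Here $f$ may be reducible, the ratio of $L$ to $R$ is arbitrary, and nothing is assumed about the width or period of $c'$. The period hypothesis holds for almost all bands (Corollary 2).

Section 2 translates runs of singular orders into congruences and uses them to match irreducible polynomials for $c$ and $c'$. Section 3 shows that this matching comes from a Möbius substitution, proves Theorem 1, and treats typical and exceptional bands. Section 4 concludes.

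Throughout, $g,L',R'$ are the data of $c'$ corresponding to $f,L,R$. The symbol $\#$ denotes cardinality, and all implied constants are absolute.

## 2. Singular orders and the banded Toeplitz structure

### 2.1. Runs of singular orders

Suppose a nonzero Laurent polynomial $u$ has lowest exponent $a$ and highest exponent $b$. Its *width* is $|u|=b-a$, and we put $\operatorname{mid}u=(a+b)/2$. Both quantities are additive on products. A nonzero multiple of $f$ has width at least $d$.

**Definition 1.** A *relation* of $c$ is a pair $(u,v)$ of nonzero Laurent polynomials with $u\equiv v\pmod f$. Its *size* is $|u|+|v|$ and its *label* is $\operatorname{mid}v-\operatorname{mid}u$.

- It is *visible* if $|u|<L$ and $|v|<R$.
- It is *primitive* if it is not $w$ times a relation, with $|w|>0$.
- It *witnesses* $n\in\mathbb Z$ if the exponents of $u$ lie in $[1-L,0]$ and those of $v$ lie in $[n+1,n+R]$.

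The map $(u,v)\mapsto(v(1/x),u(1/x))$ sends relations of $c$ to relations of the transposed band. It preserves size, label, visibility and primitivity.

**Lemma 1.** *For $n\ge1$, the matrix $M_n(c)$ is singular if and only if $n$ has a witness.*

*Proof.* Identify a row vector with $a(x)=\sum_{i=1}^na_ix^i$. The entries of $aM_n$ are the coefficients of $x,\dots,x^n$ in $a(x)x^{-L}f(x)$, whose exponents lie in $[1-L,n+R]$. So $aM_n=0$ exactly when this product is $v-u$, with $u,v$ supported as in Definition 1. If $a\ne0$, neither $u$ nor $v$ is zero, since the other would be a nonzero multiple of $f$ of width less than $d$. Conversely, a witness gives the nonzero kernel vector $a=x^L(v-u)/f$. ∎

The set of all integers with a witness has period $e$. It is therefore determined by its positive part, and from now on $Z(c)$ denotes this subset of $\mathbb Z$.

**Lemma 2.** *Let $(u,v)$ and $(u_1,v_1)$ be relations of $c$ with the same label. If $|u|+|v_1|<d$ and $|u_1|+|v|<d$, then $uv_1=u_1v$.*

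*Proof.* The two products are congruent modulo $f$ and have the same midpoint. Their difference, if nonzero, would have width less than $d$. ∎

The next theorem is a form of the classical block structure of the Padé table [9].

**Theorem 2.** *Let $(u,v)$ be a visible relation of size $N$ and label $\gamma$. The integers witnessed by its shifts $x^i(u,v)$ form an interval of $d-1-N$ integers with midpoint $\gamma-d/2$. The maximal runs of consecutive integers in $Z(c)$ are exactly the intervals of the visible primitive relations.*

*Proof.* There are $L-|u|$ shifts that place $u$ in $[1-L,0]$. Each witnesses $R-|v|$ consecutive integers, and successive shifts move these by one. Writing $\operatorname{ord}$ and $\deg$ for the lowest and highest exponents, the union is
$$[\deg v-\operatorname{ord}u-d+1,\ \operatorname{ord}v-\deg u-1].$$
This has the stated length and midpoint.

Suppose $(u,v)$ witnesses $n$ and $(u_1,v_1)$ witnesses $n$ or $n+1$. Then $uv_1-u_1v$ is a multiple of $f$ supported on the $d$ integers in $[n+2-L,n+1+R]$, so it is zero. Hence all witnesses of members of one run are proportional.

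The relations proportional to a given one, together with $(0,0)$, form a free module of rank one over the principal ideal domain $\mathbb F_q[x^{\pm1}]$. Its generators are the primitive relations in it. If $w(u_0,v_0)$ witnesses $n$, then so does $x^{\operatorname{ord}w}(u_0,v_0)$. So each maximal run is the interval of such a generator. Conversely, a visible primitive relation is a generator for the maximal run containing its interval. ∎

**Corollary 1.** *If $Z(c)=Z(c')$, the two bands have the same $d$ and the same $e$. Every visible primitive relation of $c$ has a* partner, *that is, a visible primitive relation of $c'$ with the same size and label.*

*Proof.* The longest runs come from the relations of size $0$, whose labels are the multiples of $e$. These runs have length $d-1$, and their midpoints form $e\mathbb Z-d/2$. Once $d$ is known, a maximal run determines a size and a label. ∎

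### 2.2. Matching irreducible polynomials

Let $\mathfrak m\neq0$ be an effective divisor on $\mathbb P^1$ over $\mathbb F_q$. Let $J_{\mathfrak m}$ be the group of rational functions with no zero or pole on $\mathfrak m$, modulo those congruent to a constant modulo $\mathfrak m$. We write $\sim_{\mathfrak m}$ for equality in this group. A polynomial used as a divisor stands for its divisor of zeros. Thus $J_f=(\mathbb F_q[x]/f)^*/\mathbb F_q^*$, and $x$ has order $e$ in $J_f$.

**Proposition 1** (Weil; see [13, Chapter 9]). *Let $\deg\mathfrak m\le2d$, let $\Gamma\subset J_{\mathfrak m}$ be a subgroup of index $k$, and let $D$ be a divisor of degree $n\ge2$ disjoint from $\mathfrak m$. Consider the monic irreducible $Q$ of degree $n$, disjoint from $\mathfrak m$, for which $Q-D$ is the divisor of a function in $\Gamma$. Their number differs from $q^n/(nk)$ by at most $3dq^{n/2}$.*

This is the usual consequence of character orthogonality and the Riemann hypothesis for curves. A finite-order ray class character that is nontrivial on $J_{\mathfrak m}$ has an $L$-polynomial of degree at most $\deg\mathfrak m-2$, with inverse roots of modulus at most $\sqrt q$.

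**Definition 2.** An *$(s,r)$-matching* for $c,c'$ consists of

- a set $\mathcal S$ of at least $q^{s-r}$ pairwise non-associate irreducible polynomials of degree $s$;
- a Laurent polynomial $w=1+(\text{terms of negative degree})$ with $|w|\le r$;
- for each $Q\in\mathcal S$, an integer $m(Q)$ and a polynomial $\widetilde Q$ of degree $s-|w|$ such that
$$Q\equiv x^{m(Q)}\pmod f,\qquad \widetilde Q\equiv wx^{m(Q)}\pmod g.\tag{2}$$

**Theorem 3.** *Let $Z(c)=Z(c')$, and let $r,s$ be integers with $2^{r/8}\ge10d$, $\,2r\le s<R$ and $e\ge q^{d-r/4}$. Assume that either* (a) *$L'\le r/2$, or* (b) *$s<\min(L,R,L',R')$. Then, after possibly transposing $c'$, there is an $(s,r)$-matching.*

*Proof.* The subgroup $\langle x\rangle\subset J_f$ has index at most $q^{r/4}$. Proposition 1 with $D=s\cdot\infty$ gives at least
$$q^{s-r/4}/s-3dq^{s/2}\ge9q^{s-r/2}$$
monic irreducibles of degree $s$ in this subgroup. Rescale each so that $Q\equiv x^{m(Q)}\pmod f$.

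The relation $(x^{m(Q)},Q)$ is visible and primitive, with size $s$ and label $s/2-m(Q)$. Let $(u_Q,v_Q)$ be a partner. Multiply it by a monomial so that $v_Q$ has lowest exponent $0$ and $u_Q$ has leading coefficient $1$. Comparing labels gives $\deg u_Q=m(Q)$. So (2) holds with $\widetilde Q=v_Q$ and $w=x^{-m(Q)}u_Q$. It remains to make $w$ independent of $Q$ and of width at most $r$.

In case (a) we have $|w|<L'$, so there are at most $q^{r/2}$ possible $w$. Keep the most frequent one.

In case (b), let $Q_1\ne Q_2$, and write $m_i,u_i,v_i$ for their data. The relation $(x^{m_1}Q_2,x^{m_2}Q_1)$ of $c$ is visible and primitive, with size $2s$ and label $m_2-m_1$. Suppose that $u_1=ax^iu_2$ with $a\in\mathbb F_q^*$ and $|u_1|>0$. Then $(ax^iv_2,v_1)$ is a visible relation of $c'$ with the same label and smaller size. Its interval strictly contains a maximal run, contradicting Theorem 2.

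So the $u_Q$ of positive width are distinct up to monomial factors. The same argument applies to the $v_Q$. Since $\min(|u_Q|,|v_Q|)\le s/2$, at most $2q^{s/2+1}\le2q^{s-r/2}$ of the $Q$ have both widths positive. After transposing $c'$ if necessary, at least half of the others have $|u_Q|=0$. They form a matching with $w=1$. ∎

## 3. Recovering a band of long period over $\mathbb F_q$

### 3.1. The matching is a Möbius substitution

The correspondence $Q\mapsto\widetilde Q$ was defined multiplicatively. We now show that, on a large subset, it also respects addition. The method is adapted from sum–product theory. Passing from a large exponential sum over a subgroup to additive structure follows [11, 12], and the use of coverings and quotients of differences follows [10].

**Proposition 2** (see [14, Chapters 2 and 6]). *Let $K\ge2$, and consider finite nonempty subsets of an abelian group.*

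1. (Balog–Szemerédi–Gowers) *If $h_1+h_2=h_3+h_4$ has at least $(\#G)^3/K$ solutions in $G$, then some $B\subset G$ has $\#B\ge K^{-O(1)}\#G$ and $\#(B+B)\le K^{O(1)}\#B$.*
2. (Plünnecke–Ruzsa) *If $\#(B+B)\le K\#B$, the $n$-fold sumset of $B-B$ has at most $K^{2n}\#B$ elements.*
3. (Ruzsa) *If $\#(Y+B)\le K\#B$, then $Y$ is covered by at most $K$ translates of $B-B$.*

For a Möbius transformation $y=y_1/y_2\in\mathbb F_q(x)$ in lowest terms, write $Q^*=y_2^{\deg Q}Q(y)$. This operation is multiplicative. Up to scalars, it permutes the irreducible polynomials of each degree at least $2$.

**Theorem 4.** *There is an absolute integer constant $C_0\geq 10$ with the following property. Let $Z(c)=Z(c')$, and let $t\ge12$, $r$ and $s$ be integers with*
$$2^{r/8}\ge10d,\qquad rt^2\le d/C_0,\qquad s=\lfloor d/t\rfloor-4r,\qquad e\ge q^{d-r/4}.\tag{3}$$
*For every $(s,r)$-matching there are $\sigma\in\operatorname{Aut}\mathbb F_q$ and a Möbius transformation $y$ such that $(Q^\sigma)^*\sim_gx^{m(Q)}$ for at least $q^{0.95s}$ members $Q$ of $\mathcal S$.*

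*Proof.* Put $K=q^{rt}$. By (3), $s\ge d/(2t)$ and $K\le q^{2s/C_0}$. The implied constants below do not depend on $C_0$. Taking $C_0$ large therefore makes every factor $K^{O(1)}$ at most $q^{s/100}$.

Let $A_f=\mathbb F_q[x]/f$, $A_g=\mathbb F_q[x]/g$ and $A=A_f\times A_g$. Let $G\subset A^*$ be generated by $X=(x,x)$. Since both bands have the same $e$,
$$q^{d-r}\le\#G\le(q-1)e<q^d,$$
and each coordinate projection of $G$ has a kernel of size less than $q$.

**Step 1: $G$ has many additive quadruples.** In either factor of $A$, let $W$ be the space of polynomials of degree at most $st$. Its codimension $j=d-1-st$ satisfies $4rt-1\le j\le5rt$.

Multiply (2) over a $t$-element subset of $\mathcal S$. This gives $h=(h_f,h_g)\in G$ with $h_f\in W$ and $w^th_g\in W$. Different subsets give different $h_f$, by unique factorization. So the number of such $h$ is at least
$$(q^{s-r}/t)^t\ge T:=q^{d-1-j-2rt}.$$

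Fix a nontrivial additive character $\psi$ of $\mathbb F_q$. For a linear functional $\xi$ on $A$, put $S(\xi)=\sum_{h\in G}\psi(\xi(h))$. The number of $h\in G$ with $h_f\in W$ and $w^th_g\in W$ is the average of $S(\xi)$ over
$$\xi(z)=a(z_f)+b(w^tz_g),$$
where $(a,b)$ runs over the $q^{2j}$ pairs of functionals vanishing on $W$. The pair $(0,0)$ contributes less than $q^{d-2j}\le T/2$. Hence some other pair has $|S(\xi)|\ge T/2$.

The function $S$ is constant on the $G$-orbit of this $\xi$. Let $X^m$ generate its stabilizer, and suppose $b\ne0$. Then $b$ vanishes on $W$ and on the ideal generated by $w^t(x^m-1)$. The space $W$ surjects onto the quotient of $A_g$ by any divisor of $g$ of degree at most $d-j$. Therefore $\gcd(g,w^t(x^m-1))$ has degree greater than $d-j$.

It follows that $x^m\equiv1$ modulo a divisor of $g$ of degree greater than $d-6rt$. So the stabilizer has at most $q^{6rt+1}$ elements. If $a\ne0$, the same argument works in $A_f$. The number of additive quadruples in $G$ is thus
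$$q^{-2d}\sum_\xi|S(\xi)|^4\ \ge\ q^{-2d}\,\frac{\#G}{q^{6rt+1}}\,(T/2)^4\ \ge\ K^{-O(1)}(\#G)^3.$$
Proposition 2 gives $B\subset G$ with
$$\#B\ge K^{-O(1)}q^d,\qquad\#(B+B)\le K^{O(1)}\#B.\tag{4}$$

**Step 2: short identities pass from $Q$ to $\widetilde Q$.** Let $D_C$ be the $C$-fold sumset of $B-B$. Call $z\in A$ *$C$-tame* if $zB$ is covered by $K^C$ translates of $D_C$. If $z$ is $C$-tame and $z'$ is $C'$-tame, then $z\pm z'$ is $(C+C')$-tame. Also $zz'$ is $(C'+2CC')$-tame, because $zD_{C'}$ is a sum of $2C'$ copies of $\pm zB$.

Let $\eta=\#B/\#G$. The sets $X^{m(Q)}B$ all have density $\eta$ in $G$. By Cauchy–Schwarz, their intersections have average size at least $\eta\#B$ over ordered pairs. So there is $m_0$ such that, for a proportion at least $\eta/2$ of $\mathcal S$, the element $h_Q=X^{m(Q)-m_0}$ satisfies
$$\#(h_QB\cap B)\ge\eta\#B/2.$$
For such $Q$, the set $h_QB+(h_QB\cap B)$ lies in $h_Q(B+B)$. By (4) and Proposition 2(3), $h_Q$ is $O(1)$-tame.

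The polynomial $\widetilde Q$ determines $x^{m(Q)}\in A_g$ up to the annihilator of $w$, which has at most $q^r$ elements. Distinct $Q$ give distinct $X^{m(Q)}$. So the fibres of $Q\mapsto\widetilde Q$ have at most $q^{r+1}$ elements. We obtain $\mathcal S_1\subset\mathcal S$ with
$$\#\mathcal S_1\ge K^{-O(1)}q^s\ge q^{0.95s},$$
on which $Q\mapsto\widetilde Q$ is injective and every $h_Q$ is $O(1)$-tame.

Let $\Phi$ be a signed sum of at most $256$ monomials, all of the same degree $k$, where $1\le k\le6$. We claim that, for $Q_i\in\mathcal S_1$,
$$\Phi(Q_1,Q_2,\dots)=0\ \Longrightarrow\ \Phi(\widetilde Q_1,\widetilde Q_2,\dots)=0\quad\text{in }\mathbb F_q[x].\tag{5}$$
The element $z=\Phi(h_{Q_1},h_{Q_2},\dots)$ is $O(1)$-tame, so $\#(B+zB)\le K^{O(1)}\#B$ by Proposition 2(2). By (2),
$$z_f=0,\qquad (wx^{m_0})^kz_g=\Phi(\widetilde Q_1,\widetilde Q_2,\dots).$$
Suppose the last polynomial is nonzero. Its degree is at most $6s\le d/2$, so the annihilator of $z_g$ has at most $q^{d/2}$ elements. The set $B$ has at least $\#B/q$ distinct first coordinates. The set $zB\subset\{0\}\times A_g$ has at least $\#B/q^{d/2+1}$ elements. Thus $\#(B+zB)\ge(\#B)^2q^{-d/2-2}$. With (4) this gives $q^{d/2}\le K^{O(1)}$, a contradiction. This proves (5).

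**Step 3: the substitution.** Consider expressions $\delta$ of the form $Q$ or $Q_1-Q_2$, with entries in $\mathcal S_1$. Define $\widetilde\delta$ by placing a tilde on each entry. By injectivity, $\delta\ne0$ implies $\widetilde\delta\ne0$. Let $\mathcal R\subset\mathbb F_q(x)$ be the set of quotients $\delta_1/\delta_2$ with $\delta_2\neq0$, and put
$$\theta(\delta_1/\delta_2)=\widetilde\delta_1/\widetilde\delta_2.$$
This is well defined by (5), sends nonzero elements to nonzero elements, and fixes $1$. Clearing denominators in (5) shows that $\theta$ preserves every multilinear identity with coefficients $\pm1$, at most four terms and at most six variables. In particular, it preserves sums and products that stay in $\mathcal R$.

Every polynomial $a$ of degree at most $0.8s$ lies in $\mathcal R$. Indeed, $(Q_1,Q_2)\mapsto aQ_1-Q_2$ takes at most $q^{1.8s+1}<(\#\mathcal S_1)^2$ values. A collision gives $a=(Q_2-Q_4)/(Q_1-Q_3)$.

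So $\theta$ restricts to an automorphism $\sigma$ of $\mathbb F_q$. Put $y=\theta(x)$. Horner's rule gives $\theta(a)=a^\sigma(y)$ for $\deg a\le0.8s$. The function $y$ is nonconstant, since $\theta(x-\lambda)\ne0$ for all $\lambda\in\mathbb F_q$. Moreover $y^{\lfloor0.8s\rfloor}$ is a quotient of polynomials of degree at most $s$. Hence $y$ has degree one.

Let $Q\ne Q_0$ lie in $\mathcal S_1$. Write $Q=aY+b$ and $Q_0=a_0Y+b_0$, where $Y=x^{\lceil s/2\rceil}$ and $a,b,a_0,b_0$ have degree at most $s/2$. Applying $\theta$ to the identity $(Q/Q_0)(a_0Y+b_0)=aY+b$ gives
$$\widetilde Q/\widetilde Q_0=(Q^\sigma)^*/(Q_0^\sigma)^*.$$
The right side is in lowest terms, so $(Q^\sigma)^*$ divides $\widetilde Q$. Their degrees are $s$ and $s-|w|$. Therefore $w=1$ and the two polynomials are associates. The theorem now follows from (2). ∎

### 3.2. Proof of Theorem 1

By Corollary 1, the hypotheses are symmetric in $c$ and $c'$. Put $t_1=12$, $t_2=600C_0$, $r_i=\lfloor d/(C_0t_i^2)\rfloor$ and $\varepsilon=1/(8C_0t_2^2)$. For large $d$, both pairs $(t_i,r_i)$ satisfy (3), with $s$ as defined there, and $2r\le s\le d/12$.

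If one of $L,R,L',R'$ is at most $r_1/2$, rename and transpose so that it is $L'$, and use $(t_1,r_1)$. Otherwise use $(t_2,r_2)$, for which $s\le d/t_2<r_1/2$. In either case, transpose $c$ if necessary so that $R\ge d/2$. Then Theorems 3 and 4 apply.

After replacing $c$ by $\sigma(c)$, we have a Möbius transformation $y$ and at least $q^{0.95s}$ monic irreducibles $Q$ of degree $s$ with
$$Q\sim_fx^{m(Q)},\qquad Q^*\sim_gx^{m(Q)}.\tag{6}$$
Fix one of them, $Q_0$. The estimates below use $10d\le q^{s/16}$.

**Step 1: extending (6) to a whole subgroup.** Let $\mathfrak g$ be the image under $y$ of the divisor of zeros of $g$, and let $\mathfrak m=\operatorname{lcm}(f,\mathfrak g)$. Define subgroups $\Gamma_0\subset\Gamma\subset J_{\mathfrak m}$, of indices $k_0$ and $k$, by
$$\Gamma=\{\rho:\rho\sim_fx^m\text{ for some }m\},$$
$$\Gamma_0=\{\rho:\rho\sim_fx^m\text{ and }\rho\circ y\sim_gx^m\text{ for some }m\}.$$
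Each $Q$ in (6) is disjoint from $\mathfrak m$ and has $Q/Q_0\in\Gamma_0$. Proposition 1 therefore gives $k_0\le2q^{0.05s}$.

Let $U$ be any monic irreducible of degree $s$, disjoint from $\mathfrak m$, with $U/Q_0\in\Gamma$. Say $U\sim_fx^m$. By Proposition 1 there is an irreducible $V$ of degree $2s$ with $UV/Q_0^3\in\Gamma_0$. So for some $m_1$,
$$V\sim_fx^{m_1},\qquad U^*V^*\sim_gx^{m+m_1}.$$

Up to scalars, $(x^m,U)$ and $(x^{m_1},V)$ are visible primitive relations of $c$. Let $(u,v)$ and $(u_1,v_1)$ be partners, of sizes $s$ and $2s$. Their product $(uu_1,vv_1)$ has the same label as the relation $(x^{m+m_1},aU^*V^*)$ of $c'$, where $a$ is a suitable scalar. Since $6s<d$, Lemma 2 gives
$$x^{m+m_1}vv_1=a\,uu_1U^*V^*.$$
Thus $|v|+|v_1|=|u|+|u_1|+3s$, while the four widths add up to $3s$. Hence $u$ and $u_1$ are monomials.

Now $v$ is a divisor of $U^*V^*$ of width $s$, so it is $U^*$ times a monomial. The label of $(u,v)$ gives $U^*\sim_gx^m$. In other words, $U/Q_0\in\Gamma_0$.

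So the counts in Proposition 1 with $D=Q_0$ are equal for $\Gamma$ and $\Gamma_0$. If $k_0\ge2k$, this would give $q^s/(2sk)\le6dq^{s/2}$, which is false because $k\le2q^{0.05s}$. Hence $\Gamma=\Gamma_0$. Since $x$ has order $e$ in both $J_f$ and $J_g$, every $\rho\in J_{\mathfrak m}$ satisfies
$$\rho\sim_fx^m\ \Longrightarrow\ \rho\circ y\sim_gx^m.\tag{7}$$

**Step 2: the polynomials agree.** Let $\mathfrak n=\gcd(f,\mathfrak g)$. By the Chinese remainder theorem, a unit modulo $\mathfrak g$ that is $1$ modulo $\mathfrak n$ lifts to a function that is $1$ modulo $f$. By (7), that unit is a constant.

If $\mathfrak n=0$, this makes $J_g$ trivial, contradicting $e>1$. So $\mathfrak n\ne0$, and reduction of units from $\mathfrak g$ to $\mathfrak n$ is injective. Adding a point of degree $n$ to a modulus multiplies the number of units by $q^n$ if the point is already present, and by $q^n-1$ otherwise. Hence either $\mathfrak n=\mathfrak g$, or $q=2$ and $\mathfrak g-\mathfrak n$ is a sum of distinct rational points. Over $\mathbb F_2$ the only possible rational zero of $g$ is $1$. In all cases, $\deg\mathfrak n\ge d-1$.

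Choose $\rho$ with no zero or pole on $\mathfrak m$ and with $\rho\equiv x\pmod f$. By (7), $\rho\circ y\equiv\lambda x\pmod g$ for some $\lambda\in\mathbb F_q^*$. So $y-\lambda x$ vanishes on the divisor $y^{-1}(\mathfrak n)$. A nonzero rational function of degree at most $2$ cannot have $d-1$ zeros. Therefore $y=\lambda x$.

Replacing $c'$ by an equivalent band, we may assume that $\mathfrak g$ is the divisor of zeros of $g$. If $\mathfrak n=\mathfrak g$, then $f$ and $g$ are proportional. Otherwise $q=2$, and each of $f$ and $g$ would be $\gcd(f,g)$ times a linear polynomial other than $x$, so they would again be equal. After scaling, $f=g$.

**Step 3: the main diagonals agree.** Suppose $L\ne L'$. We may assume $L>L'$, so that $R'>R$ and $L+R'>d$. Transposing both bands and exchanging their names if necessary, we may also assume $R'>d/2$.

Put $n=\max(R,\lfloor d/3\rfloor)$, so that $n<R'$. Proposition 1 gives an irreducible $Q$ of degree $n$ with $Q\equiv x^m\pmod f$ for some $m$. The relation $(x^m,Q)$ is primitive and visible for $c'$. It therefore has a partner $(u,v)$ of size $n$ that is visible for $c$.

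We have $|u|+n<d$. If $n=R$ this follows from $|u|<L$, and otherwise from $|u|\le n\le d/3$. Also $|v|\le n<d$. Lemma 2 gives $x^mv=uQ$, so $|v|\ge n\ge R$. This contradicts visibility. Hence $L=L'$, and the two bands are equal. ∎

### 3.3. Typical and exceptional bands

We next check that most polynomials have a long period. Schmutz [15] proved a sharper statement of this kind for random invertible matrices.

**Corollary 2.** *For every $q$ and all $L,R\ge1$, all but a proportion $O((\log d)^3/d)$ of the bands with these parameters are determined up to equivalence, among all bands over $\mathbb F_q$, by their singular orders.*

*Proof.* We may assume $d\ge d_0$. Let the distinct irreducible factors of $f$ have degrees $n_i$, and let $o_i$ be the order of $x$ modulo the $i$th factor. We have
$$qe\ge\operatorname{lcm}_i o_i\ge\prod_io_i\Big/\prod_{i<j}\gcd(o_i,o_j),\qquad\gcd(o_i,o_j)\le q^{\gcd(n_i,n_j)}.$$
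Therefore
$$0\le d-\log_qe\le1+\Big(d-\sum_in_i\Big)+\sum_i(n_i-\log_qo_i)+\sum_{i<j}\gcd(n_i,n_j).\tag{8}$$

Choose the band uniformly at random. A fixed polynomial of degree $n$ divides $f$ with probability at most $2q^{-n}$, and there are at most $q^n/n$ monic irreducibles of degree $n$. So $d-\sum n_i$ has expectation at most $2\sum_nq^n\sum_{a\ge2}q^{-an}=O(1)$. The last sum in (8) has expectation at most
$$2\sum_{a,b\le d}\frac{\gcd(a,b)}{ab}=O((\log d)^3).$$

For the remaining sum, let $N=q^n-1$. The mean of $\log(N/\text{order of }\alpha)$ over $\alpha\in\mathbb F_{q^n}^*$ is $\sum_{\ell^a\mid N}(\log\ell)/\ell^a$, where $\ell$ is prime and $a\ge1$. Splitting at $\ell=\log N$ bounds this by $O(1+\log\log(N+2))$. Hence factors of degree $n$ contribute $O((1+\log n)/n)$ to the expectation, and the total is $O((\log d)^2)$.

By Markov's inequality, $d-\log_qe>\varepsilon d$ has probability $O((\log d)^3/d)$. Theorem 1 covers all other bands. ∎

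**Theorem 5.** *For every $q$ and infinitely many $d$, there are inequivalent bands with the same singular orders and $e\ge q^{d/3-1}$. For odd $q$, the same holds with $e\ge q^{d/2-1}$.*

*Proof.* Let $h$ be a primitive polynomial of odd degree $n\ge3$. If $x^m$ is constant modulo $h(x^a)$, then so is $x^{am}$, and hence $x^m$ is constant modulo $h(x)$. Thus a band with polynomial $h(x^a)$ has $e\ge(q^n-1)/(q-1)\ge q^{n-1}$.

First take $f=g=h(x^3)$, with $(L,R)=(1,3n-1)$ and $(L',R')=(2,3n-2)$. These bands are inequivalent, since $\{L,R\}\neq\{L',R'\}$. Split a witness according to its exponents modulo $3$. Each nonzero part is again a witness. So each singular set is the union of the intervals of the visible relations whose two widths are divisible by $3$. For both bands, such a relation is visible exactly when $|u|=0$ and $|v|\le3n-3$. By Theorem 2, the singular sets coincide.

For odd $q$, take $f=h(x^2)$ and $g=h(\lambda x^2)$ with $L=L'$, where $\lambda\in\mathbb F_q$ is a nonsquare. The bands are equivalent over $\mathbb F_{q^2}$, so their singular sets coincide. The roots of $h$ are nonsquares in $\mathbb F_{q^n}$. Equivalence over $\mathbb F_q$ changes them only by automorphisms, inversion and multiplication by squares. The roots of $h(\lambda x)$ are squares, because $n$ is odd. So the bands are inequivalent over $\mathbb F_q$. ∎

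**Example 1.** Over $\mathbb F_2$, let $L=R=2$ and $f=x^4+x+1$, so $e=15$. Up to shifts and multiplication of one entry by powers of $x^{15}$, the visible primitive relations are $(1,1)$, $(1+x,x^4)$ and $(x^4,1+x)$. Theorem 2 gives the runs $\{12,13,14\}$, $\{1,2\}$ and $\{9,10\}$ modulo $15$. These are all the singular orders.

**Example 2.** Short periods allow many bands to share one singular set. Let $h$ divide $x^N-1$ and have degree $N-2a$, with $a\ge1$. Take $f=h(x)(x^N+1)$ and $L=R=N-a$, so that $f$ divides $x^{2N}-1$. Since $c_j=0$ for $|j|<a$, the matrix $M_n$ has a zero row for $1\le n<2a$. The relation $(1,1)$ gives the maximal run $2a<n<2N$. Thus $M_n$ is invertible exactly when $n\equiv0$ or $2a\pmod{2N}$, whatever $h$ is.

For $N=q^b-1$, the polynomial $x^N-1$ has at least $N/b$ distinct irreducible factors, one of which is $x-1$. So half of its monic divisors have degree congruent to $N$ modulo $2$. For fixed $q$, large $b$ and a suitable $a$, we obtain at least $\exp(\kappa_qd/\log d)$ inequivalent bands with the same singular orders, where $\kappa_q>0$.

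## 4. Conclusion

A two-sided band with $d\ge d_0$ and $e\ge q^{(1-\varepsilon)d}$ is determined up to equivalence by the orders at which its Toeplitz matrices are singular. In particular, almost every wide two-sided linear cellular automaton with null boundary is determined up to equivalence by the lengths at which it is reversible. We have not computed $\varepsilon$ or $d_0$, and the proof gives no efficient reconstruction algorithm. By Theorem 5, the exponent $1-\varepsilon$ cannot be lowered below $1/2$ for odd $q$, or below $1/3$ for even $q$. The best exponent remains open.
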